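# Sharp Limits of Contraction-Metric Tubes for Bilinear Koopman-Based Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent robust model predictive control schemes for bilinear Koopman realizations assume a discrete-time robust control contraction metric (RCCM) and derive an ultimate bound from it. This paper determines how far the assumption and the bound can be improved when the modeling error lies in a Euclidean ball of radius $\varepsilon$. Our benchmark is the peak-to-peak gain $\gamma$ of the differential closed-loop dynamics, which gives a tube of radius $\gamma\varepsilon$ without any metric. In dimension $n\ge2$, an RCCM exists whenever $\gamma<2+1/(\sqrt n-1)$, and this threshold is exact. For linear Koopman realizations, the exact dimension-free threshold is three. If the metric may depend on the last $\ell$ states and inputs, the best dimension-free guarantee on its contraction factor is the root of $1+\lambda+\cdots+\lambda^{\ell+1}=\gamma$, for $1<\gamma<\ell+2$. The least memory that serves all predictors with gain at most $\gamma>1$ is exactly $\lceil\gamma\rceil-2$. Finally, for $\gamma\ge3$ and unrestricted memory, the best certified ultimate bound is, in the worst case, exactly $\gamma^2\varepsilon$ for length-based tubes and $\gamma\sqrt{(\gamma+1)/2}\,\varepsilon$ for energy-based tubes.

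## I. Introduction

Model predictive control (MPC) of an unknown system needs a learned predictor and a way to contain its errors. Bilinear Koopman realizations [1] provide the predictor, and control contraction metrics [2], [3] provide error tubes suited to MPC [4]. Higuchi and Sato [5] combine the two. They reproject the lifted prediction to obtain a control-affine model in the original coordinates, assume that this model has a discrete-time RCCM, and prove an ultimate bound. They leave the reduction of this conservative bound as future work.

Subsequent studies treat proportional error bounds [6], prediction in lifted coordinates [7], and propagation of energy in place of length, which can give smaller tubes [8]. All of them assume an RCCM. We ask whether a predictor that admits a small tube must have such a metric, and how small a tube the best metric certifies.

The closest results concern quadratic Lyapunov functions for switched linear systems. A common quadratic function can lose a factor $\sqrt n$ against the joint spectral radius, and no more [9], [10]. Path-dependent functions [11] with memory $\ell$ lose at most $n^{1/(2\ell+2)}$ [12], [13, Cor. 3.6], and stability alone gives no bound on the complexity required [14].

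A peak-to-peak gain $\gamma$ bounds the joint spectral radius by $1-1/\gamma$. For switched systems, these results therefore give a memoryless metric when $\gamma<1+1/(\sqrt n-1)$. In general they give a metric with memory about $\frac12\gamma\ln n$, or about $\gamma\ln\gamma$ through [13, Thm. 3.5].

This paper raises the first threshold by exactly one and removes both logarithms, for nonlinear predictors. The reason for the improvement is that a tube leaves an additive margin for the error at each step, whereas a spectral radius records only a multiplicative one. We construct a metric from harmonic means that uses this margin, and a tensor-product predictor that matches it. The resulting bounds are exact for memoryless metrics in every dimension, and for every memory as $n\to\infty$. In the remaining cases they locate the existence threshold within a factor of five. We also find the exact worst-case ultimate bounds for the tube recursions of [5] and [8] when memory is unrestricted. All lower bounds allow arbitrary state-dependent metrics and gains.

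Section II defines the gain and metrics with memory. Section III proves the results, and Section IV evaluates them.

**Notation:** The Euclidean norm is $|\cdot|$, its induced norm is $\|\cdot\|$, and $e_i$ is the $i$-th basis vector. The positive definite $n\times n$ matrices form $\mathbb S_+^n$, and $\|v\|_M^2=v^\top Mv$. The symbol $\preceq$ is the semidefinite order.

## II. Preliminaries

### A. Problem Setup

Let $n\ge2$ and $\varepsilon>0$. We study the model

$$x_+=f(x,u)+d,\qquad f(x,u)=f_0(x)+g(x)u,\qquad |d|\le\varepsilon,$$

where $f$ is continuously differentiable and $z=(x,u)$ lies in a nonempty compact set $Z\subset\mathbb R^n\times\mathbb R^{n_u}$.

Reprojected bilinear realizations have this form, and reprojected linear realizations have constant $g$. Conversely, every such $f$ arises by taking the entries of $x$, $f_0$ and $g$ as observables. Ellipsoidal error sets reduce to balls by a linear change of coordinates.

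For a continuous feedback gain $K(x)$, let $A(z)=\partial_xf(z)+g(x)K(x)$. A *history* is a tuple $h=(x_0;z_1,\ldots,z_k)$, $k\ge0$, listed backward in time, with

$$x_0\in\mathbb R^n,\qquad z_j=(x_j,u_j)\in Z,\qquad |x_{j-1}-f(z_j)|\le\varepsilon .$$

A *transition* chooses $z_0=(x_0,u)\in Z$ and $|d|\le\varepsilon$, and leads to $h_+=(f(z_0)+d;z_0,z_1,\ldots,z_k)$. Along a transition, $A$ means $A(z_0)$ and a plus sign means evaluation at $h_+$.

Set $\Phi_0=I$, $\Phi_j=A(z_1)\cdots A(z_j)$ for $1\le j\le k$, and $\Phi_j=0$ for $j>k$. Then $\Phi_{j+1}^+=A\Phi_j$. The *tube gain* is

$$\gamma(K)=\sup_h\ \sup_{|v|=1}\ \sum_{j\ge0}|\Phi_j^\top v|. \tag{1}$$

It is the peak-to-peak gain of $e_+=Ae+w$ along all histories.

### B. Contraction Metrics with Memory

**Definition 1.** An RCCM with gain $K$, memory $\ell\ge0$ and factor $\lambda\in(0,1)$ is a function $M(h)\in\mathbb S_+^n$ of $x_0,z_1,\ldots,z_{\min\{k,\ell\}}$ only, continuous in these arguments and smooth in $x_0$, such that

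$$A^\top M_+A\preceq\lambda^2M,\qquad \alpha_1I\preceq M\preceq\alpha_2I \tag{2}$$

for all transitions and histories, with constants $\alpha_1,\alpha_2>0$.

For $\ell=0$, this is Assumption 1 of [5] with $\lambda=\sqrt{1-\rho_c}$. With $W=M^{-1}$, the contraction inequality is equivalent to

$$AWA^\top\preceq\lambda^2W_+. \tag{3}$$

### C. Tubes and Ultimate Bounds

We use the propagated curves of [8]. Given a nominal trajectory $(\bar x_t,\bar u_t)$ with $x(0)=\bar x_0$, let $c_0\equiv\bar x_0$ and, for $s\in[0,1]$,

$$c^u_t(s)=\bar u_t+\int_0^sK(c_t)\dot c_t\,ds',\qquad c_{t+1}(s)=f(c_t(s),c_t^u(s))+sd_t .$$

The applied input is $c_t^u(1)$, so $x(t)=c_t(1)$. This controller is causal because past errors can be recovered from measured states.

While the curves stay in $Z$, each $s$ defines a history and $\dot c_{t+1}=A\dot c_t+d_t$. Hence (1) gives $|x(t)-\bar x_t|\le\gamma(K)\varepsilon$.

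Under (2), the $M$-length of $c_t$ satisfies $\delta_{t+1}\le\lambda\delta_t+\sqrt{\alpha_2}\,\varepsilon$. This certifies the radius $\beta\varepsilon$, where

$$\beta=\frac{\sqrt{\alpha_2/\alpha_1}}{1-\lambda}.$$

Since $\|\Phi_j\|\le\sqrt{\alpha_2/\alpha_1}\,\lambda^j$, we always have $\gamma(K)\le\beta$. The ultimate bound in [5, Cor. 1] is the possibly smaller number

$$\frac{L_E}{(1-\lambda)\sqrt{\alpha_1}},\qquad L_E=\max_{z\in Z,\ |d|\le\varepsilon}\|d\|_{M(f(z)+d)}, \tag{4}$$

and our lower bound covers it as well.

The energy-based design [8], specialized to a ball, requires $\|Ae+w\|^2_{M_+}\le\lambda^2\|e\|_M^2+\nu|w|^2$ for all $e,w$. Equivalently,

$$\lambda^{-2}AWA^\top+\nu^{-1}I\preceq W_+. \tag{5}$$

It certifies the radius $\beta_E\varepsilon$, where $\beta_E^2=\nu/((1-\lambda^2)\alpha_1)$. Since (5) implies (3), our nonexistence results also apply to this design.

## III. Main Results

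### A. Norms Associated with the Tube

For a history and a vector $v$, write $a_j=|\Phi_j^\top v|$ and $S_j=\sum_{i\ge j}a_i$.

**Lemma 1.** *If $\gamma(K)\le\gamma<\infty$, then*

$$S_j\le\gamma a_j,\qquad \|\Phi_j\|\le\gamma(1-1/\gamma)^j. \tag{6}$$

*Moreover, for each $\gamma'>\gamma$ there is $\xi>0$ such that (1) remains at most $\gamma'$ when $\varepsilon$ is replaced by $\varepsilon+\xi$ and each factor $A(z_j)$ is perturbed by at most $\xi$ in norm.*

*Proof.* A tail of a history is a history, so $S_j\le\gamma a_j$. Thus $S_{j+1}=S_j-a_j\le(1-1/\gamma)S_j$, which gives (6).

Choose $\zeta\in(0,1)$ with $(\gamma+\zeta)/(1-\zeta)\le\gamma'$, and $k$ with $\gamma(1-1/\gamma)^k<\zeta$. By compactness of $Z$, for small $\xi$ all perturbed histories satisfy $\|\Phi_k\|\le\zeta$ and $\sum_{j<k}a_j\le(\gamma+\zeta)|v|$. Summing over blocks of length $k$ proves the claim. ∎

We use John's theorem [15] in the following form: every norm $p$ on $\mathbb R^n$ admits $Q\in\mathbb S_+^n$ with $p\le\|\cdot\|_Q\le\sqrt n\,p$.

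**Lemma 2.** *Let $\mu,r>0$ satisfy $(1+\mu)\gamma(K)<1+r$. There are norms $p_x$, $x\in\mathbb R^n$, and a smooth $Q:\mathbb R^n\to\mathbb S_+^n$ such that*

$$\mu|v|\le p_x(v)\le r|v|,\qquad p_x(v)\le\|v\|_{Q(x)}\le\sqrt n\,p_x(v), \tag{7}$$

*and every transition from a state $x$ to a state $x_+$ satisfies*

$$p_{x_+}(v)\ge p_x(A^\top v)+|A^\top v|+\mu|v|. \tag{8}$$

*Proof.* Choose $\zeta>0$ and $\gamma'>\gamma(K)$ with $(1+\mu+\zeta)\gamma'\le1+r$, and take $\xi$ from Lemma 1. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on $[0,\varepsilon]$ and zero on $[\varepsilon+\xi,\infty)$. With $x_0=x$, define

$$\hat p_x(v)=\sup\ \sum_{j=1}^k|\Phi_j^\top v|\prod_{i=1}^j\chi(|x_{i-1}-f(z_i)|),$$

where the supremum runs over all finite sequences $z_1,\ldots,z_k$ in $Z$.

By Lemma 1, this is a seminorm bounded by $(\gamma'-1)|v|$. It is Lipschitz in $x$, because $x$ enters only through the first cutoff, which multiplies a uniformly bounded sum. Prepending a transition to the sequence gives

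$$\hat p_{x_+}(v)\ge\hat p_x(A^\top v)+|A^\top v|.$$

Set $p_x^0=(1+\mu+\zeta)\hat p_x+\mu|\cdot|$. At each $x$, a slightly enlarged John form satisfies

$$p_x^0(v)<\|v\|_Q<\sqrt n\,(p_x^0(v)+\zeta|v|)\qquad(v\ne0).$$

These inequalities persist near $x$, and their squares are linear in $Q$. A partition of unity therefore gives a smooth $Q(x)$ satisfying them everywhere.

Let $p_x=\max\{p_x^0,\|\cdot\|_{Q(x)}/\sqrt n\}$. Then $p_x^0\le p_x\le p_x^0+\zeta|\cdot|\le r|\cdot|$, and (7) follows. Finally,

$$p_{x_+}(v)\ge p^0_{x_+}(v)\ge p_x^0(A^\top v)+(1+\zeta)|A^\top v|+\mu|v|,$$

which implies (8). ∎

The next lemma is an ellipsoidal form of the classical inequality between harmonic and arithmetic means of convex bodies [16].

**Lemma 3.** *Let $X_i,Y\in\mathbb S_+^n$, and let $\omega_i\ge0$ sum to one. If $\sum_i\omega_i\|v\|_{X_i}\le\|v\|_Y$ for all $v$, then $\sum_i\omega_iX_i^{-1}\succeq Y^{-1}$.*

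*Proof.* Let $\|e\|_{Y^{-1}}=1$ and $v=Y^{-1}e$, so that $e^\top v=\|v\|_Y=1$. The Cauchy–Schwarz and Jensen inequalities give

$$\sum_i\omega_i\|e\|^2_{X_i^{-1}}\ge\sum_i\omega_i\|v\|_{X_i}^{-2}\ge\Big(\sum_i\omega_i\|v\|_{X_i}\Big)^{-2}\ge1.\qquad∎$$

### B. Metric Design

Define

$$\Gamma_{n,\ell}(\lambda)=1+\frac{\lambda+\lambda^2+\cdots+\lambda^{\ell+1}}{1-\lambda^{\ell+1}/\sqrt n}.$$

**Theorem 1.** *Let $\ell\ge0$ and $\lambda\in(0,1)$. If $\gamma=\gamma(K)<\Gamma=\Gamma_{n,\ell}(\lambda)$, there is an RCCM with gain $K$, memory $\ell$ and factor $\lambda$ such that*

$$\sqrt{\alpha_2/\alpha_1}\le\frac{21\,\gamma\,\Gamma}{\Gamma-\gamma}. \tag{9}$$

*Proof.* Put

$$m=\ell+1,\quad \theta=n^{-1/2},\quad \Lambda=\sum_{j=1}^m\lambda^j,\quad r=\Gamma-1,\quad \mu=\frac{r(\Gamma-\gamma)}{\gamma\Gamma}.$$

Then $(1+\mu)\gamma<\Gamma$, so Lemma 2 applies. Define the weights

$$\omega_j=\lambda^j/r\ \ (1\le j\le m),\qquad \omega=\theta\lambda^m,\qquad t_j=\sum_{i=j+1}^m\omega_i .$$

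The definition of $\Gamma$ gives $t_0+\omega=1$. The quantity $\lambda^{-j}(t_j+\omega)$ is affine in $\lambda^{m-j}$. It equals $1$ at $j=0$ and $\theta$ at $j=m$, so

$$t_j+\omega\le\lambda^j\qquad(0\le j\le m). \tag{10}$$

*Construction.* Let $R_j=\mu^2\sum_{i=0}^{j-1}\lambda^{-2i}\Phi_i\Phi_i^\top$ and

$$X_j=r^2\lambda^{-2j}\Phi_j\Phi_j^\top+R_j,\qquad Y_j=\lambda^{-2j}\Phi_jQ(x_j)\Phi_j^\top+R_j .$$

When $j$ exceeds the length of the history, $\Phi_j=0$ and $x_j$ is arbitrary. All $X_j$ and $Y_j$ are at least $\mu^2I$, and

$$X_{j+1}^+=\lambda^{-2}AX_jA^\top+\mu^2I,\qquad Y_{j+1}^+=\lambda^{-2}AY_jA^\top+\mu^2I. \tag{11}$$

Set

$$M=\sum_{j=0}^{\ell}\big(t_jX_j^{-1}+\omega Y_j^{-1}\big),\qquad N=\sum_{j=0}^{\ell}\big(t_jX_{j+1}^{-1}+\omega Y_{j+1}^{-1}\big).$$

The function $M$ has memory $\ell$ and the required regularity.

*Contraction.* By (11) and the equivalence of (2) and (3), applied term by term, $A^\top N_+A\preceq\lambda^2M$. It therefore suffices to prove $M\preceq N$ on every history.

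Fix $v$ and let $\pi_j=p_{x_j}(\Phi_j^\top v)$. By (8), and by (7) once the history ends,

$$\pi_j\ge \pi_{j+1}+a_{j+1}+\mu a_j. \tag{12}$$

With $\Delta_j=\mu\sum_{i<j}\lambda^{-i}a_i$, we also have

$$\|v\|_{X_j}\le r\lambda^{-j}a_j+\Delta_j,\qquad \|v\|_{Y_j}\le\sqrt n\,\lambda^{-j}\pi_j+\Delta_j. \tag{13}$$

Combining (10), (12) and (13) yields

$$\sum_{j=1}^m\omega_j\|v\|_{X_j}+\omega\|v\|_{Y_m}\le\sum_{j=1}^ma_j+\pi_m+\mu\sum_{i<m}\lambda^{-i}(t_i+\omega)a_i\le \pi_0 .$$

By (7), $\pi_0$ is at most both $\|v\|_{X_0}$ and $\|v\|_{Y_0}$. Apply Lemma 3 to each of these two bounds, and average the results with weights $t_0$ and $\omega$:

$$\sum_{j=1}^m\omega_jX_j^{-1}+\omega Y_m^{-1}\succeq t_0X_0^{-1}+\omega Y_0^{-1}.$$

The difference of the two sides is exactly $N-M$.

*Conditioning.* Let $T=\sum_{j<m}(t_j+\omega)$. Then $M\preceq T\mu^{-2}I$. For $|v|=1$, (10), (13) and $\pi_j\le\pi_0\le r$ give

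$$\sum_{j<m}\big(t_j\|v\|_{X_j}+\omega\|v\|_{Y_j}\big)\le r\gamma+\Lambda r+\mu\Lambda\gamma\le3r\Gamma,$$

where we used $\Lambda\le r$ and $\mu\gamma\le r$. Lemma 3, with the weights divided by $T$, gives $M\succeq T^3(3r\Gamma)^{-2}I$.

Finally, $t_j+\omega\ge1-j/r\ge1-j/\Lambda$ and $\Lambda\le m$. The trapezoidal inequality for convex functions gives

$$T\ge\sum_{j\ge0}\max\{0,1-j/\Lambda\}\ge\frac{1+\Lambda}2\ge\frac{(1-\theta)\Gamma}2\ge\frac\Gamma7 .$$

Thus $\sqrt{\alpha_2/\alpha_1}\le3r\Gamma/(\mu T)\le21r/\mu$, which is (9). ∎

**Remark 1.** The proof also works with $\theta=0$, that is, with $\Gamma=1+\lambda+\cdots+\lambda^{\ell+1}$. The terms $Y_j$ then disappear, and $M$ is an explicit function of the last $\ell$ Jacobians.

### C. Bilinear Predictors Attaining the Limits

**Theorem 2.** *Let $\ell\ge0$ and $\varepsilon>0$.*

*(a) For every integer $q\ge2$ and $\tau\in(0,1]$, there is a bilinear predictor of dimension $q^{\ell+1}$ with*

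$$\gamma(0)\le1+\tau+\cdots+\tau^\ell+\frac{\tau^{\ell+1}}{1-\tau/\sqrt q} \tag{14}$$

*for which every RCCM with memory $\ell$, whatever its gain, has $\lambda\ge\tau$. For $\tau=1$, no such RCCM exists.*

*(b) In every dimension $n\ge2$, there is a bilinear predictor with $\gamma(0)<5(\ell+1)$ and no RCCM with memory $\ell$.*

*Proof.* (a) Let $m=\ell+1$. A *letter* is a pair $s=(i,b)$ with $i\in\{1,\ldots,q\}$ and $b\in\{\pm q^{-1/2}\}^q$. On $(\mathbb R^q)^{\otimes m}$, define

$$H_s(w_1\otimes\cdots\otimes w_m)=(b^\top w_1)\,w_2\otimes\cdots\otimes w_m\otimes e_i. \tag{15}$$

Use one input per letter, and take

$$f(x,u)=\tau\sum_su_sH_sx,\qquad Z=X\times\Big\{u:\sum_s|u_s|\le1\Big\},$$

where $X$ is any compact neighborhood of the origin.

Each $H_s$ has norm one. A product of $m$ of them maps every vector to a multiple of one basis tensor. Each further factor maps a basis tensor to $\pm q^{-1/2}$ times a basis tensor. Taking signed convex combinations, we obtain for $K=0$

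$$\|\Phi_j\|\le\tau^jq^{-\max\{0,j-m\}/2}.$$

Summing proves (14).

Now take any RCCM with memory $\ell$. Since $g(0)=0$, the input $u=e_s$ gives $A=\tau H_s$ at the origin for every $K$. Let $W[s_1,\ldots,s_\ell]$ be the inverse metric after resting at the origin under these letters, oldest first. By (3),

$$\tau^2H_{s_m}W[s_1,\ldots,s_{m-1}]H_{s_m}^\top\preceq\lambda^2W[s_2,\ldots,s_m]. \tag{16}$$

Draw the letters $s_j=(i_j,b_j)$ independently and uniformly. Evaluate (16) on $v=e_{i_1}\otimes\cdots\otimes e_{i_m}$, for which

$$H_{s_m}^\top v=b_m\otimes e_{i_1}\otimes\cdots\otimes e_{i_{m-1}}.$$

The matrix $W$ on the left does not depend on $b_m$, and the one on the right does not depend on $i_1$. Moreover, $\mathbb E\,b_mb_m^\top=\mathbb E\,e_{i_1}e_{i_1}^\top=I/q$. Taking expectations therefore gives $\tau^2J\le\lambda^2J$, with the same number on both sides:

$$J=\mathbb E\operatorname{tr}\Big(W[s_1,\ldots,s_\ell]\,\big(\tfrac1qI\otimes e_{i_1}e_{i_1}^\top\otimes\cdots\otimes e_{i_\ell}e_{i_\ell}^\top\big)\Big)>0 .$$

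Hence $\lambda\ge\tau$.

(b) Let $q=2$ and $\rho=2^{-1/(2m)}$. Build the predictor in the same way from the planar matrices $\rho I$ and $\sqrt2\rho\,e_ib^\top$. A product of $j$ of them has norm at most $\sqrt2\rho^j$, so

$$\gamma(0)\le\frac{\sqrt2}{1-\rho}\le\frac{\sqrt2\,m}{1-\rho^m}<5m .$$

Let $W$ be the inverse metric after $\ell$ uses of $\rho I$ at the origin. Apply $\sqrt2\rho\,e_ib^\top$ once and then $\rho I$ another $\ell$ times. The arguments of the metric return to their previous values, and the product is $e_ib^\top$. Iterating (3) gives $b^\top Wb\le\lambda^{2m}W_{ii}$. Averaging over $b$ and $i$ forces $\lambda\ge1$, a contradiction.

Both constructions extend to higher dimensions by padding the matrices with zeros and using the leading block of $W$. ∎

For $\ell=0$, (15) is a rank-one family of the kind used to show the $\sqrt n$ loss of quadratic functions [9]. The tensor shift keeps each index stored until the metric has forgotten it.

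Let $\gamma^\star_{n,\ell}$ be the infimum of the tube gains of $n$-dimensional predictors, with any number of inputs, that have no RCCM with memory $\ell$.

**Corollary 1.** *For all $n\ge2$ and $\ell\ge0$,*

$$1+\frac{(\ell+1)\sqrt n}{\sqrt n-1}\le\gamma^\star_{n,\ell}\le5(\ell+1),$$

*and*

$$\gamma^\star_{n,0}=2+\frac1{\sqrt n-1},\qquad \lim_{n\to\infty}\gamma^\star_{n,\ell}=\ell+2 .$$

*For each $\lambda\in(0,1)$, neither the threshold $\Gamma_{n,0}(\lambda)$ nor the dimension-free threshold $1+\lambda+\cdots+\lambda^{\ell+1}$ can be increased. For $\gamma>1$, the least memory that suffices for all predictors with tube gain at most $\gamma$ is $\lceil\gamma\rceil-2$.*

*Proof.* Theorem 1 with $\lambda\uparrow1$ gives the lower bound, and Theorem 2(b) gives the upper bound. The right side of (14) equals $\Gamma_{q,0}(\tau)$ for $\ell=0$, and tends to $1+\tau+\cdots+\tau^{\ell+1}$ as $q\to\infty$. Taking $\tau=1$ gives the two equalities, and $\tau\downarrow\lambda$ gives sharpness for each factor. Since $\gamma^\star_{n,\ell}>\ell+2$ for every finite $n$, memory $\ell$ suffices in all dimensions exactly when $\gamma\le\ell+2$. ∎

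### D. Linear Koopman Realizations

When $g$ is constant, the current state determines the next Jacobian, as the current mode does in [17]. In the dimension-free sense, this is worth exactly one step of memory.

**Theorem 3.** *(a) If $g$ is constant, $\lambda\in(0,1)$ and $\gamma(K)<1+\lambda+\lambda^2$, there is a memoryless RCCM with gain $K$ and factor $\lambda$.*

*(b) Let $\varepsilon>0$, $\tau\in(0,1]$ and $\gamma>1+\tau+\tau^2$. In some dimension there is a smooth single-input predictor with constant $g$ such that, for every compact $Z\supset\{|x|\le\varepsilon\}\times\{0\}$, we have $\gamma(0)\le\gamma$ and every memoryless RCCM has $\lambda\ge\tau$.*

*In particular, the dimension-free existence threshold for this class is three.*

*Proof.* (a) Here $A=A(x)$. Choose $\lambda'<\lambda''<\lambda$ with $\lambda'>0$ and $\gamma(K)<1+\lambda'+\lambda'^2$. Apply Remark 1 with $\ell=1$ and factor $\lambda'$. On histories of positive length, the resulting metric is $P(x_1)$ for a continuous $P:\mathbb R^n\to\mathbb S_+^n$.

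Let $F(y)=A(y)^\top P(y)A(y)$, and let $Z_x$ be the projection of $Z$ onto the states. Let $C$ be the compact set of pairs $(x,f(x,u)+d)$ with $(x,u)\in Z$ and $|d|\le\varepsilon$. Condition (2) gives $F(y)\preceq\lambda'^2P(x)$ whenever $(x,y)\in C$ and $y\in Z_x$. Hence the compact set

$$B=\{y:\ F(y)\not\prec\lambda''^2P(x)\text{ for some }(x,y)\in C\}$$

is disjoint from $Z_x$.

Take a continuous, compactly supported $\varphi:\mathbb R^n\to[0,1]$ equal to one on $Z_x$ and zero on $B$. By mollification, choose a smooth $M$ with

$$\varphi F+\zeta I\preceq M\preceq\varphi F+2\zeta I .$$

For small $\zeta>0$, we have $M(y)\preceq\lambda^2P(x)$ on $C$. Consequently,

$$A(x)^\top M(y)A(x)\preceq\lambda^2F(x)\preceq\lambda^2M(x).$$

(b) Use (15) with $m=2$, and take $q$ so large that the right side of (14) is below $\gamma$. Assign distinct points $\sigma_s\in(-\varepsilon,\varepsilon)$ to the letters. Choose smooth $\phi_s:\mathbb R\to[0,1]$ with disjoint compact supports and $\phi_s(\sigma_s)=1$. For $x=(y,\sigma)\in\mathbb R^{q^2}\times\mathbb R$, set

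$$f(x,u)=(\chi(y)H(\sigma)y,\ u),\qquad H(\sigma)=\tau\sum_s\phi_s(\sigma)H_s .$$

Here $\chi(y)=\chi_0(2+\eta\ln|y|)$ with $\eta>0$ and $\chi(0)=1$. The smooth function $\chi_0:\mathbb R\to[0,1]$ equals one on $(-\infty,0]$ and zero on $[1,\infty)$.

We have $|y||\nabla\chi|=O(\eta)$ and $|y|\chi\le e^{-1/\eta}$. For $K=0$, the difference between $A$ and $\operatorname{diag}(\chi H,0)$ thus tends to zero uniformly as $\eta\to0$. Every sequence of the latter matrices occurs at the origin of the padded predictor of Theorem 2(a). Lemma 1, applied to that predictor, gives $\gamma(0)\le\gamma$ for small $\eta$.

At $(0,\sigma_s)$, the first block row of $A$ is $[\tau H_s\ \ 0]$ for every $K$. With $u=0$, the error can move the state to any $(0,\sigma_{s'})$. If $W_s$ is the leading block of $M(0,\sigma_s)^{-1}$, then (3) gives

$$\tau^2H_sW_sH_s^\top\preceq\lambda^2W_{s'} .$$

Write $s=(i,b)$ and $s'=(i',b')$, and evaluate on $b'\otimes e_i$:

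$$\tau^2\|b\otimes b'\|^2_{W_s}\le\lambda^2\|b'\otimes e_i\|_{W_{s'}}^2 .$$

For independent uniform letters, both squared norms have expectation $\mathbb E\operatorname{tr}(W_s(bb^\top\otimes I/q))>0$. Hence $\lambda\ge\tau$. ∎

The obstruction in (b) uses only the zero input and states within one modeling error of the target.

### E. The Ultimate Bound

Memory restores the existence of a metric, but it does not bring the certified radius down to $\gamma\varepsilon$.

**Theorem 4.** *(a) Let $\gamma(K)\le\gamma$ with $1<\gamma<\infty$. Taking infima over RCCMs with gain $K$ and any finite memory, subject to (5) in the second case,*

$$\inf\beta\le\gamma^2,\qquad \inf\beta_E\le\gamma\sqrt{(\gamma+1)/2}.$$

*Any memory $\ell\ge3\gamma$ already allows $\beta\le168\gamma^2$.*

*(b) For every $\gamma\ge3$ and $\varepsilon>0$, there is a planar bilinear predictor with $\gamma(0)=\gamma$ for which every RCCM, of any memory and gain, has $\beta\ge\gamma^2$. If it satisfies (5), then $\beta_E\ge\gamma\sqrt{(\gamma+1)/2}$. If it is memoryless, then the bound (4) is at least $\gamma^2\varepsilon$.*

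*Proof.* Put $r=\gamma-1$, $\rho=1-1/\gamma$ and $\lambda_0^2=(\gamma-1)/(\gamma+1)$. Then $\rho^2=\lambda_0^2(1-\gamma^{-2})$.

(a) The inequality $S_j\le\gamma a_j$ is equivalent to $S_j-a_j\le\lambda_0^2(S_j+a_j)$. Multiplying by $S_{j+1}=S_j-a_j$ gives

$$a_j^2+\lambda_0^{-2}S_{j+1}^2\le S_j^2 .$$

Telescoping shows that $W=\sum_{j=0}^\ell\lambda_0^{-2j}\Phi_j\Phi_j^\top$ satisfies $I\preceq W\preceq\gamma^2I$. Shifting this sum and bounding its last term by (6), we obtain

$$\lambda_0^{-2}AWA^\top+(1-\xi_\ell)I\preceq W_+,\qquad \xi_\ell=\gamma^2(1-\gamma^{-2})^{\ell+1}\to0 .$$

For large $\ell$, this is (5) with $\nu=1/(1-\xi_\ell)$ and $\alpha_1=\gamma^{-2}$, which proves the bound on $\beta_E$. Since $I\succeq\gamma^{-2}W_+$, it also gives (3) with

$$\lambda^2=\lambda_0^2\big(1-(1-\xi_\ell)\gamma^{-2}\big)\to\rho^2 .$$

Hence $\inf\beta\le\gamma/(1-\rho)=\gamma^2$.

For $\ell\ge3\gamma$, take $\lambda=1-1/(4\gamma)$. Then $\Gamma_{n,\ell}(\lambda)\ge4\gamma(1-e^{-3/4})\ge2\gamma$, and (9) gives $\beta\le42\gamma\cdot4\gamma$.

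(b) Using subscripts for coordinates, let

$$f(x,u)=(r\,u_1x_2+\rho\,u_2x_1,\ u_3).$$

The constraints are $|u_1|+|u_2|\le1$, $|u_3|\le U$ with any $U\ge\varepsilon$, and $x$ in any compact neighborhood of the origin.

For $K=0$, we have $A^\top v=v_1(\rho u_2,ru_1)$. Since $\rho(r+1)=r$, the seminorm $p(v)=r|v_1|$ satisfies $p(A^\top v)+|A^\top v|\le p(v)$. Telescoping gives $\gamma(0)\le1+r$, and $u=e_1$, $v=e_1$ attains equality.

Now take any RCCM and hold the state at the origin under a constant input. After $\ell$ steps, $W_+=W$. For every $K$, the first row of $A$ is $(\rho,0)$ when $u=e_2$ and $(0,r)$ when $u=e_1$.

In the first case, (3) gives $\lambda\ge\rho$. In the second, it gives $r^2W_{22}\le\lambda^2W_{11}\le\lambda^2/\alpha_1$, so

$$\alpha_2\ge M_{22}\ge1/W_{22}\ge r^2\alpha_1/\lambda^2 .$$

Since $\lambda\ge\rho\ge1/2$,

$$\beta\ge\frac r{\lambda(1-\lambda)}\ge\frac r{\rho(1-\rho)}=\gamma^2 .$$

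For a memoryless metric, the choice $x=0$, $u=-\varepsilon e_3$, $d=\varepsilon e_2$ gives $L_E\ge\varepsilon\sqrt{M_{22}(0)}$. The same estimate therefore bounds (4).

Finally, suppose (5) holds. The input $e_2$ gives $\lambda>\rho$ and $\nu W_{11}\ge(1-\rho^2/\lambda^2)^{-1}$. The input $e_1$ gives $\nu W_{22}\ge1$ and hence $\nu W_{11}\ge1+r^2/\lambda^2$. With $t=\lambda^2$,

$$\beta_E^2\ge\max\left\{\frac t{(t-\rho^2)(1-t)},\ \frac{t+r^2}{t(1-t)}\right\}.$$

The first expression decreases on $(\rho^2,\rho]$, and the second increases on $[1/2,1)$. For $\gamma\ge3$, the point $t=\lambda_0^2$ lies in both intervals. Both expressions equal $\gamma^2(\gamma+1)/2$ there, which proves the claim. ∎

**Remark 2.** A quadratic loss occurs even for linear predictors. With $r,\rho$ as above and $Z$ containing the origin, $f(x,u)=(rx_2,u,\rho x_3)$ has tube gain at most $1+\sqrt2\,r\le\sqrt2\,\gamma$ for $K=0$. The first and third diagonal entries of (3) give $\beta\ge\gamma^2$ exactly as in (b).

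## IV. Numerical Example

The table evaluates the closed-form bounds. The earlier memoryless guarantee is the larger of $1+1/(\sqrt n-1)$ and the value $2$ obtained from the Euclidean metric. The earlier memory guarantee is the least $\ell$ with $n^{1/(2\ell+2)}(1-1/\gamma)<1$, from [13] for switched linear systems.

| Dimension $n$ | 2 | 4 | 9 | 100 | $n\to\infty$ |
|---|---|---|---|---|---|
| Memoryless threshold, earlier guarantee | 3.41 | 2 | 2 | 2 | 2 |
| Memoryless threshold, exact | 4.41 | 3 | 2.5 | 2.11 | 2 |
| Sufficient memory for $\gamma=100$, earlier | 34 | 68 | 109 | 229 | unbounded |
| Sufficient memory for $\gamma=100$, Theorem 1 | 28 | 49 | 66 | 89 | 98 (exact) |

For the planar predictor of Theorem 4(b) with $\gamma=100$, the deviation from the nominal trajectory under $K=0$ never exceeds $100\varepsilon$. Nevertheless, no metric and gain bring the bound of [5] below $10{,}000\varepsilon$, or the energy-based bound below $710\varepsilon$.

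## V. Conclusion

For errors in a Euclidean ball, we determined how small the tube gain must be to guarantee the metric assumed in Koopman-based tube MPC. We also found the exact dimension-free memory that guarantees a metric beyond this threshold. For $\gamma\ge3$, no improvement in metric synthesis can reduce the worst-case ultimate bound below $\gamma^2\varepsilon$ for length-based tubes, or below $\gamma\sqrt{(\gamma+1)/2}\,\varepsilon$ for energy-based tubes. These limits concern certificates valid for all bounded errors, and a particular plant may behave much better. The exact threshold for fixed $n$ and positive memory remains open.
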